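# SHARP CONVERGENCE RESULTS FOR THE RMIL–HS HYBRID CONJUGATE GRADIENT METHOD WITH POWELL'S RESTART

Claude

*Autonomous unpublished manuscript*

Hemici, Khelladi and Benterki combined the RMIL and HS parameters with Powell's restart and strong Wolfe stepsizes in $(0,1]$, with curvature constant $\sigma<1/2$. Their theorem gives $\liminf\|g_k\|=0$ when the gradient is Lipschitz and the level set is bounded. For the algorithm as published, we prove that every accumulation point is stationary for every $C^1$ function. If the function is bounded below and has a Lipschitz gradient, we obtain $\sum\|g_k\|^2<\infty$ and the optimal iteration bound $O(\varepsilon^{-2})$. Sufficient descent holds for all hybridization weights when $\sigma<1/2$, and it can fail for each $\sigma>1/2$.

We also treat all convex combinations of seven classical parameters, with Powell's restart and bounded Wolfe stepsizes. Under sufficient descent, a Lipschitz gradient and a bounded level set, the mean of the first $N$ gradient norms is $O(1/\log\log N)$. Every fixed combination other than RMIL itself attains this rate on an example in $\mathbb R^3$ with nonstationary accumulation points.

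*Keywords:* unconstrained optimization, hybrid conjugate gradient method, Powell restart, strong convergence, worst-case complexity

*Classification:* 65K05, 90C26, 90C30

## 1. INTRODUCTION

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large problems

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

with $f$ continuously differentiable. Writing $g_k=\nabla f(x_k)$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{3}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. By the *seven classical parameters* (see [12, 20]) we mean

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{LS}=-\frac{g_{k+1}^Ty_k}{g_k^Td_k},\quad \beta_k^{RMIL}=\frac{g_{k+1}^Ty_k}{\|d_k\|^2},$$

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{CD}=-\frac{\|g_{k+1}\|^2}{g_k^Td_k}.$$

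Hybrid methods often use a convex combination of two of them together with the restart test of Powell [18], as in Djordjević [9]. Hemici, Khelladi and Benterki [13] proposed the combination of RMIL and HS. Their main result, Theorem 2.3, is $\liminf\|g_k\|=0$ under a bounded level set, a Lipschitz gradient and sufficient descent.

This is the usual conclusion for Wolfe line searches. Gilbert and Nocedal [10] obtained it for the nonnegative PRP and HS methods, and Dai et al. [5] weakened their descent hypothesis. Dai and Yuan [6] studied the Beale–Powell restart algorithm. Z. Dai [7] corrected the original analysis of RMIL, and Yousif [22] treated the truncated version RMIL+ for $\sigma$ up to $1/4$. Without safeguards, PRP and HS can fail altogether (Powell [19], Diao [8]).

Stronger conclusions are known for methods designed to have them. Grippo and Lucidi [11] obtain $g_k\to0$ with a special line search. Chan–Renous-Legoubin and Royer [4] and Neumaier, Kimiaei and Azmi [17] obtain complexity bounds with new restart conditions. Li, Ni and Zhang [14] avoid Lipschitz continuity by modifying the method.

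Our aim is to find out how much of the sequence $\{g_k\}$ tends to zero with Powell's own test and arbitrary strong Wolfe steps of bounded size. We prove the following, for $\sigma<1/2$.

- For the published weight of [13], and for a class of weights containing it, $g_k\to0$. It suffices that the level set be bounded, or that $f$ be bounded below with a Lipschitz gradient. In the second case the complexity has optimal order (Theorem 2.4). Sufficient descent need not be assumed (Theorem 2.1).
- For arbitrary weights, under the hypotheses of [13], $g_k\to0$ along a set of indices of density one, with mean rate $1/\log\log N$. The same holds for every convex combination of the seven parameters that gives sufficient descent (Theorem 2.6).
- This rate is exact, and $g_k\to0$ can fail, for every fixed combination except RMIL (Theorem 3.1).

To our knowledge, neither a density-one theorem nor its sharp rate was known for these methods.

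Section 2 states the algorithm and contains the convergence analysis. Section 3 gives the worst-case examples, and Section 4 concludes.

## 2. THE HYBRID METHOD AND ITS ALGORITHM

The hybrid parameter is

$$\beta_k=(1-\theta_k)\beta_k^{RMIL}+\theta_k\beta_k^{HS},\qquad 0\le\theta_k\le1.\tag{4}$$

In [13], $\theta_k$ is the projection onto $[0,1]$ of

$$\theta_k^{NT}=\frac{-s_k^Tg_{k+1}+y_k^Tg_{k+1}-\beta_k^{RMIL}y_k^Td_k}{(\beta_k^{RMIL}-\beta_k^{HS})\,y_k^Td_k}=-1+\frac{s_k^Tg_{k+1}}{(\beta_k^{HS}-\beta_k^{RMIL})\,y_k^Td_k}.\tag{5}$$

We call this the *published weight*. The equation from which it is derived, [13, (12)], is in fact solved by $-\theta_k^{NT}$. We call the projection of $-\theta_k^{NT}$ onto $[0,1]$ the *secant weight*. We analyse both, and they behave differently. If $\beta_k^{HS}=\beta_k^{RMIL}$, the weight is irrelevant.

Fix $0<\rho<\sigma<1/2$ and a stepsize bound $\bar\alpha\in[1,\infty]$. The strong Wolfe conditions are

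$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^Td_k,\tag{6}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{7}$$

and Powell's test is

$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2.\tag{8}$$

### 2.1. Algorithm

**Begin algorithm**

**Step 0:** Choose $x_0$. Set $k=0$ and $d_0=-g_0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Choose a finite $\alpha_k\in(0,\bar\alpha]$ satisfying (6), such that (7) holds or $\alpha_k=\bar\alpha$. Compute $x_{k+1}$ by (2).

**Step 3:** If (8) holds or (7) fails, restart by setting $\beta_k=0$. Otherwise compute $\beta_k$ by the chosen formula, for instance (4).

**Step 4:** Compute $d_{k+1}$ by (3), increase $k$ by one and go to Step 1.

**End algorithm.**

Every run of the algorithm of [13] is a run of this one with $\bar\alpha=1$ and the published weight. Here we read the restart test with the square, as in [13, (18)]. We regard the value $\alpha_{k+1}=1$ assigned there at a restart as a trial value for the next line search.

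The option $\alpha_k=\bar\alpha$ is added because $(0,1]$ need not contain a Wolfe step. With it, Step 2 is always possible along a descent direction when $\bar\alpha<\infty$. Indeed, if (6) fails at $\bar\alpha$, then $f(x_k+\alpha d_k)-\rho\alpha g_k^Td_k$ has an interior minimizer on $[0,\bar\alpha]$, and this minimizer satisfies (6) and (7). For $\bar\alpha=\infty$, Wolfe steps exist if $f$ is bounded below.

### 2.2. Convergence Analysis

Throughout, $f\in C^1(\mathbb R^n)$ and the run is infinite, so $g_k\ne0$ for all $k$. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. The following assumptions are used only where stated.

**(i)** $\mathcal L$ is bounded, with diameter $D$.

**(ii)** $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal L$, where $L\ge1$.

We write

$$f_k=f(x_k),\qquad \Delta_k=f_k-f_{k+1},\qquad M_k=\|d_k\|/\|g_k\|.$$

An index $k$ is *regular* if Step 3 does not restart. If $k$ is not regular, then $M_{k+1}=1$. If $k$ is regular, then (7) holds and

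$$0.8\|g_{k+1}\|^2<g_{k+1}^Ty_k<1.2\|g_{k+1}\|^2,\qquad\text{so that}\qquad \|g_{k+1}\|\le1.25\|y_k\|.\tag{9}$$

In particular, all seven parameters are positive at a regular index where $d_k$ is a descent direction.

We begin with the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k.\tag{10}$$

Its proof in [13] applies estimates for the two pure methods to a hybrid direction $d_k$. Moreover, RMIL without restarts is not a descent method in general. For $f(x)=(1+\sigma)x^2/2$, $\alpha_0=1$ and $\rho\le(1-\sigma)/2$, conditions (6) and (7) hold, but $g_1d_1=\sigma^3g_0^2>0$. We therefore give an independent proof, which controls the slope and the length of the direction together.

**Theorem 2.1.** *For the parameter (4) with arbitrary weights $\theta_k\in[0,1]$, condition (10) holds with $c=1-2\sigma$.*

*Proof.* Let $c_k=-g_k^Td_k/\|g_k\|^2$ and $h(t)=t^2+\frac45(1-t)^4$. We prove by induction that

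$$c_k\ge1-2\sigma,\qquad\text{and}\qquad c_k\ge\tfrac35\ \text{ or }\ M_k^2\ge h(c_k).\tag{11}$$

This holds for $k=0$ and after each restart. Assume (11) at a regular index $k$, and put

$$m=M_k^2,\qquad a=c_k/m,\qquad b=c_k^2/m\le1.$$

We first show that

$$a\le\tfrac53,\qquad m\ge0.36\,(1-0.8b).\tag{12}$$

If $c_k\ge3/5$, both inequalities follow from $m\ge c_k^2$. Otherwise $m\ge h(c_k)$, and the first one follows from the identity

$$h(1-t)-\tfrac35(1-t)=\tfrac45\left(t-\tfrac12\right)^2(t^2+t+2)\ge0.$$

For the second, the tangent at $1/4$ to the convex function $h$ gives $m\ge0.528125-0.85c_k$. By the Cauchy–Schwarz inequality,

$$0.348^2\le\big((m-0.18)+0.85c_k\big)^2\le3.51\,\big((m-0.18)^2+0.288c_k^2\big).$$

Since $0.348^2/3.51>0.18^2$, we get $m^2-0.36m+0.288c_k^2\ge0$. Dividing by $m$ completes the proof of (12).

Now let $\tau=g_{k+1}^Td_k/|g_k^Td_k|\in[-\sigma,\sigma]$. Then $c_{k+1}=1-z$, where

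$$z=\frac{\beta_kg_{k+1}^Td_k}{\|g_{k+1}\|^2}=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}\left((1-\theta_k)\tau a+\theta_k\frac{\tau}{1+\tau}\right).$$

By (9) and (12),

$$z\le\max\left\{1.2\sigma a,\ \frac{1.2\sigma}{1+\sigma}\right\}\le2\sigma.$$

This is the first part of (11) at $k+1$. The second part is immediate if $z\le2/5$.

Suppose that $z>2/5$. Then $\tau>0$. Also $z\le0.6a$, because $1.2\sigma/(1+\sigma)<2/5$. Let $\chi>0$ be the cosine of the angle between $g_{k+1}$ and $d_k$. The vector $d_k+c_kg_k$ has norm $\|d_k\|\sqrt{1-b}$. Since (8) fails,

$$g_{k+1}^Td_k\le0.2c_k\|g_{k+1}\|^2+\|g_{k+1}\|\|d_k\|\sqrt{1-b}.$$

Multiply by $\chi/(\|g_{k+1}\|\|d_k\|)$, and use $\chi\|g_{k+1}\|/\|d_k\|=\tau a$ and $ac_k=b$. This gives

$$\chi^2\le0.2\tau b+\chi\sqrt{1-b}\le0.1b+\tfrac12(\chi^2+1-b),$$

so $\chi^2\le1-0.8b$. By (12) and $b/m=a^2$,

$$\frac{1-\chi^2}{\chi^2}\ge\frac{0.8b}{1-0.8b}\ge0.8\cdot0.36\,a^2\ge0.8z^2.$$

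Finally, (3) yields

$$M_{k+1}^2=1-2z+\frac{z^2}{\chi^2}=c_{k+1}^2+z^2\,\frac{1-\chi^2}{\chi^2}\ge h(c_{k+1}).\qquad\square$$

The next lemma holds for any formula for $\beta_k$. Part (a) is Zoutendijk's estimate [23]. Part (b) is a local argument of the kind used by Mannel [15].

**Lemma 2.2.** *Suppose that (10) holds with some $c\in(0,1]$. Then $M_k\ge c$ and*

$$\Delta_k\ge\rho|g_k^Ts_k|\ge\rho c\,\|g_k\|\|s_k\|/M_k.\tag{13}$$

*(a) Under (ii),*

$$\Delta_k\ge\frac{\rho c^3}{2L}\,\frac{\|g_k\|^2}{M_k^2}.\tag{14}$$

*(b) If a subsequence of $\{x_k\}$ converges to a nonstationary point, then $M_k\to\infty$ along that subsequence.*

*Proof.* The first claims follow from (6) and (10). If $\alpha_k=\bar\alpha$, then $\Delta_k\ge\rho c\|g_k\|^2$. Otherwise (7) gives $d_k^Ty_k\ge\frac c2\|g_k\|^2$. Hence, for every $k$,

$$\Delta_k\ge\rho c\|g_k\|^2\qquad\text{or}\qquad\|y_k\|\ge\frac{c\|g_k\|}{2M_k}.\tag{15}$$

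Part (a) follows from (13), (15), $M_k\ge c$ and $\|y_k\|\le L\|s_k\|$.

In (b), the decreasing sequence $\{f_k\}$ converges, so $\Delta_k\to0$. Suppose that $M_k$ is bounded along a further subsequence. Along it, (13) gives $s_k\to0$, and continuity of $\nabla f$ gives $y_k\to0$. Both alternatives in (15) then fail for large $k$, a contradiction. $\square$

We shall prove strong convergence under the following condition on the weights.

**(S)** There is $\Lambda\ge1$ such that, at every regular index,

$$\beta_k\le\Lambda\beta_k^{RMIL}\qquad\text{or}\qquad\|g_{k+1}\|^2\le\Lambda|s_k^Tg_{k+1}|.$$

RMIL satisfies (S). So does any hybrid parameter after it is replaced by $\min\{\beta_k,\Lambda\beta_k^{RMIL}\}$, which is again of the form (4).

**Lemma 2.3.** *The published weight satisfies (S) with $\Lambda=5/2$. Moreover, $\beta_k\le\beta_k^{RMIL}+\alpha_k/3$ at every regular index.*

*Proof.* We may assume that $\beta_k>\beta_k^{RMIL}$. Then $\beta_k^{HS}\ge\beta_k>\beta_k^{RMIL}$ and $\theta_k^{NT}>0$. By (5),

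$$s_k^Tg_{k+1}>(\beta_k^{HS}-\beta_k^{RMIL})\,y_k^Td_k>0.$$

With $\tau\in(0,\sigma]$ as in the proof of Theorem 2.1, it follows that

$$\beta_k-\beta_k^{RMIL}\le\frac{s_k^Tg_{k+1}}{y_k^Td_k}=\frac{\alpha_k\tau}{1+\tau}\le\frac{\alpha_k}{3}.$$

If in addition $\beta_k>2\beta_k^{RMIL}$, then (9) gives $s_k^Tg_{k+1}>\frac12\beta_k^{HS}y_k^Td_k>0.4\|g_{k+1}\|^2$. $\square$

**Theorem 2.4.** *Consider the parameter (4) with weights satisfying (S), for example the published weight. Let $c=1-2\sigma$ and $f_*=\inf f$.*

*(a) If $\bar\alpha<\infty$, every accumulation point of $\{x_k\}$ is stationary. In particular, (i) alone implies $\lim\|g_k\|=0$.*

*(b) If $\bar\alpha<\infty$, $f_*>-\infty$ and (ii) holds, then*

$$\sum_{k\ge0}\|g_k\|^2\le2C_1(f_0-f_*),\qquad C_1=\frac{8\Lambda^2L^3\bar\alpha^2}{\rho c^3}.$$

*(c) If $f_*>-\infty$ and (ii) holds, then for every $\bar\alpha\in[1,\infty]$ and $N\ge1$,*

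$$\min_{k\le N}\|g_k\|^2\le\frac{36\Lambda^2}{\rho c^5}\,\frac{L(f_0-f_*)}{N}.$$

*Proof.* At a regular index, (6) and (7) give $|s_k^Tg_{k+1}|\le\Delta_k/\rho$. By (S), (3) and (9), every $k$ therefore satisfies at least one of

$$\|g_{k+1}\|^2\le\frac\Lambda\rho\,\Delta_k,\tag{16}$$

$$M_{k+1}\le1+\Lambda\,\frac{\min\{\|y_k\|,\ 1.2\|g_{k+1}\|\}}{\|d_k\|}.\tag{17}$$

Restarts satisfy (17) trivially.

(a) Suppose that $x_{k+1}\to x^*$ along a subsequence, with $\nabla f(x^*)\ne0$. All limits below are taken along it. Since $\Delta_k\to0$, (16) eventually fails, so (17) holds. Lemma 2.2(b) gives $M_{k+1}\to\infty$. As $g_{k+1}$ is bounded, (17) forces $d_k\to0$.

Because $\alpha_k\le\bar\alpha$, we get $x_k\to x^*$ and $g_k\to\nabla f(x^*)\neq0$. This contradicts $\|d_k\|\ge c\|g_k\|$. Under (i), the set $\mathcal L$ is compact, and $g_k\to0$ follows.

(b) Since $\|y_k\|\le L\bar\alpha\|d_k\|$, (17) implies $M_{k+1}\le2\Lambda L\bar\alpha$. Then (14) gives $\|g_{k+1}\|^2\le C_1\Delta_{k+1}$. Together with (16), this shows that for every $k$,

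$$\|g_{k+1}\|^2\le C_1(\Delta_k+\Delta_{k+1}).\tag{18}$$

Also $\|g_0\|^2\le C_1\Delta_0$ by (14). Summation proves (b).

(c) Let $\mu_k=\min\{\|g_k\|,\|g_{k+1}\|\}$. If (17) holds, then

$$\frac{M_{k+1}}{\|g_{k+1}\|}\le\frac1{\|g_{k+1}\|}+\frac{1.2\Lambda}{c\|g_k\|}\le\frac{3\Lambda}{c\mu_k}.$$

Using (14) in this case and (16) in the other, we obtain

$$\mu_k^2\le\frac{18\Lambda^2L}{\rho c^5}(\Delta_k+\Delta_{k+1}).$$

Summing over $k<N$ proves (c). $\square$

By (c), a point with $\|g_k\|\le\varepsilon$ is reached within $O(L(f_0-f_*)\varepsilon^{-2})$ iterations. Carmon et al. [3] give a dimension-independent lower bound of the same order. It applies to every method whose iterates lie in $x_0$ plus the span of the earlier gradients, so this order is optimal.

The Łojasiewicz argument of Absil, Mahony and Andrews [1] now adapts to give convergence of the iterates.

**Corollary 2.5.** *Take the published weight and $\bar\alpha=1$. Assume (ii) and $f_*>-\infty$, and put $r_k=f_k-\lim_jf_j$. Suppose that $\|g_k\|\ge\kappa r_k^\eta$ for large $k$, with $\kappa>0$ and $\eta\in[\frac12,1)$. Then $\sum\|s_k\|<\infty$, and $x_k$ converges to a stationary point. The convergence is R-linear if $\eta=\frac12$.*

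*Proof.* By (18), $\|g_k\|^2\le C_1(r_{k-1}-r_{k+1})$. Let $k$ be large. If $r_{k+1}\ge r_{k-1}/2$, then $\|g_k\|\ge\kappa r_{k-1}^\eta/2$, and concavity of $t^{1-\eta}$ gives

$$\|g_k\|\le\frac{2C_1}{\kappa(1-\eta)}\left(r_{k-1}^{1-\eta}-r_{k+1}^{1-\eta}\right).$$

Otherwise $\|g_k\|\le4\sqrt{C_1}\,(\sqrt{r_{k-1}}-\sqrt{r_{k+1}})$. Both bounds telescope, so $\sum\|g_k\|<\infty$. By Lemma 2.3,

$$\|d_{k+1}\|\le(1+L)\|g_{k+1}\|+\tfrac13\|d_k\|.$$

Hence $\sum\|s_k\|\le\sum\|d_k\|<\infty$.

If $\eta=\frac12$, then $\kappa^2r_{k+1}\le C_1(r_{k-1}-r_{k+1})$. Thus $r_k$, $\|g_k\|$ and $\|d_k\|$ are bounded by geometrically decreasing sequences, and so is the distance from $x_k$ to its limit. $\square$

The hypotheses on $f$ hold whenever $f$ is real analytic and (i) holds. To see this, apply the Łojasiewicz gradient inequality [1] on the compact set of accumulation points.

We now drop (S) and allow any formula such that, for some constant $B$,

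$$0\le\beta_k\le B\,\|g_{k+1}\|^2/\|g_k\|^2.\tag{19}$$

Under (10), each of the seven denominators is, at a regular index, at least $c^2\|g_k\|^2/2$ in absolute value. By (9), every convex combination of the seven parameters then satisfies (19) with $B=2.4/c^2$.

Condition (10) itself holds for every hybrid (4), by Theorem 2.1. It also holds for all convex combinations of HS, DY, LS and CD, since these satisfy $\beta_kg_{k+1}^Td_k\le1.2\sigma\|g_{k+1}\|^2$.

**Theorem 2.6.** *Assume (i), (10) and (19).*

*(a) Without any Lipschitz assumption, $\liminf\|g_k\|=0$.*

*(b) If (ii) holds and $\bar\alpha<\infty$, then, as $N\to\infty$,*

$$\frac1N\sum_{k<N}\|g_k\|\le\frac{2.5\,LD+o(1)}{\log_2\log N}.\tag{20}$$

*In particular, $g_k\to0$ along a set of indices of natural density one.*

*Proof.* We use the observation of Gilbert and Nocedal [10] that long directions turn slowly. Let $u_k=d_k/\|d_k\|$. By (3), $u_{k+1}=v+\lambda u_k$ with $\lambda\ge0$ and $\|v\|=1/M_{k+1}$. Then $|1-\lambda|\le\|v\|$, so $\|u_{k+1}-u_k\|\le2/M_{k+1}$. Consequently

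$$\sum_{i=p+1}^{q}\frac1{M_i}\le\frac12\quad\Longrightarrow\quad\sum_{i=p}^q\|s_i\|\le2D.\tag{21}$$

Indeed, the hypothesis gives $u_i^Tu_p\ge\frac12$ for $p\le i\le q$, while $u_p^T(x_{q+1}-x_p)\le D$.

(a) Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By compactness and Lemma 2.2(b), $M_k\to\infty$. All large indices are therefore regular, and $\|y_k\|\ge0.8\varepsilon$ by (9). Since $\nabla f$ is uniformly continuous on $\mathcal L$, the numbers $\|s_k\|$ are bounded away from zero. Then (13) gives $\sum1/M_k<\infty$, and (21) gives $\sum\|s_k\|<\infty$. This is a contradiction.

(b) At a regular index, (9) gives $\|g_{k+1}\|\le1.25L\bar\alpha\|d_k\|$. By (3) and (19), every $k$ satisfies

$$M_{k+1}\le1+1.25BL\bar\alpha M_k^2\le AM_k^2,\qquad A=c^{-2}+1.25BL\bar\alpha\ge1.\tag{22}$$

Let $N$ be large and $T=N^{1/4}$. By (14) and the Cauchy–Schwarz inequality,

$$\sum_{k<N,\ M_k\le T}\|g_k\|\le T\sqrt N\Big(\sum_{k\ge0}\frac{\|g_k\|^2}{M_k^2}\Big)^{1/2}=O(N^{3/4}).\tag{23}$$

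Let $J$ be the largest integer with $T^{2^{1-J}}\ge4A$. Then $J=\log_2\log N+O(1)$.

Consider $k<N$ with $M_k>T$. Since $AM_{i+1}\le(AM_i)^2$ by (22), we have $AM_{k-j}\ge T^{2^{-j}}$ for $0\le j\le k$. Therefore

$$M_{k-j}\ge\frac{(4A)^{2^{J-1-j}}}{A}\ge4^{J-j},\qquad0\le j\le\min\{k,J-1\}.$$

As $M_0=1$, this forces $k\ge J$. On the window $W_k=\{k-J+1,\dots,k\}$ we thus have $\sum_{i\in W_k}1/M_i\le1/3$. Moreover $M_i>1$ for $i\in W_k$, so $i-1$ is regular. By (9), (ii) and (21),

$$\sum_{i\in W_k}\|g_i\|\le1.25L\sum_{i=k-J}^{k-1}\|s_i\|\le2.5LD.$$

Take the window of the largest $k<N$ with $M_k>T$. Then take the window of the largest such index not yet covered, and continue in this way. The windows obtained are disjoint, so there are at most $N/J$ of them. They contribute at most $2.5LDN/J$ to the sum. Together with (23), this proves (20).

By (20), only $O(N/\sqrt{\log\log N})$ indices $3\le k<N$ satisfy $\|g_k\|>(\log\log k)^{-1/2}$. The remaining indices form the required set of density one. $\square$

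## 3. WORST-CASE EXAMPLES

We now show that the rate (20) and the range $\sigma<1/2$ cannot be improved. Prescribing the iterates first and the function afterwards is a standard device [8, 19], and Mascarenhas [16] combined it with Whitney extension. We use the following form of Whitney's theorem [21, 2].

*Suppose that points $x_k$, numbers $f_k$ and vectors $g_k$ satisfy, for some $C$ and all $k,l$,*

$$\|g_k-g_l\|\le C\|x_k-x_l\|,\qquad|f_k-f_l-g_l^T(x_k-x_l)|\le C\|x_k-x_l\|^2.\tag{24}$$

*Then there is $f\in C^1(\mathbb R^n)$ with globally Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

**Theorem 3.1.** *Let the formula in Step 3 be a fixed convex combination of the seven classical parameters, other than RMIL itself, or let it be (4) with the secant weight. There are a coercive $f\in C^1(\mathbb R^3)$ with globally Lipschitz gradient and a run of the algorithm, valid for all $0<\rho<\sigma<1/2$, such that*

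$$\alpha_k\le1,\qquad g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2\qquad\text{for all }k,$$

*and*

$$\liminf_{N\to\infty}\frac{\log\log N}{N}\,\#\{k<N:\|g_k\|\ge1\}>0.$$

*In particular, the order in (20) is attained, and $\{x_k\}$ has nonstationary accumulation points.*

*Proof.* When $g_{k+1}^Td_k=0$, (5) shows that the secant weight gives $\beta_k^{HS}$. It therefore suffices to treat fixed combinations. Let $w_1$ be the total coefficient of FR, CD and DY, and let $w_2$ be that of HS, PRP and LS. Put $w=w_1+w_2>0$. Implied constants below depend only on $w$.

The run consists of cycles. In each cycle the gradient norm grows to $1$ while the path straightens, and then a restart occurs.

*Step 1: one cycle.* Let $e_3=(0,0,1)$, let $e\perp e_3$ be a unit vector, and let $m\ge3$. Define

$$\omega_0=\frac\pi2,\qquad\omega_i=2^{-2^i}\ \ (2\le i\le m),\qquad\omega_1=\frac\pi2-\sum_{i=2}^m\omega_i,\qquad\phi_i=\sum_{l=i+1}^m\omega_l.$$

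Thus $\phi_{-1}=\pi$, $\phi_0=\pi/2$, $\phi_m=0$ and $\phi_{i-1}\le2\omega_i$. Put $\delta=\omega_m$ and $u(\phi)=e\cos\phi+e_3\sin\phi$. For positive numbers $\gamma_0,\dots,\gamma_m$ with $\gamma_m=1$, set

$$\hat g_i=\gamma_i\,u(\phi_{i-1}+\pi/2),\qquad\hat d_i=\frac{\gamma_i}{\sin\omega_i}\,u(\phi_i).$$

Then $\hat d_0=-\hat g_0=\gamma_0e_3$ and $\hat g_i^T\hat d_i=-\gamma_i^2$.

For $0\le i<m$, let $q_i=\gamma_{i+1}/\gamma_i$ and $p_i=\sin\omega_i\cot\omega_{i+1}$. Direct computation gives

$$\hat g_{i+1}^T\hat d_i=0,\qquad\hat g_{i+1}^T\hat g_i=\gamma_i\gamma_{i+1}\cos\omega_i,\qquad\hat d_{i+1}=-\hat g_{i+1}+q_ip_i\hat d_i.$$

On these data the parameters take the following values:

- FR, CD and DY equal $q_i^2$;
- HS, PRP and LS equal $q_i^2-q_i\cos\omega_i$;
- RMIL equals $(q_i^2-q_i\cos\omega_i)\sin^2\omega_i$.

The combination is therefore $\kappa_iq_i^2-\lambda_iq_i\cos\omega_i$, where

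$$\lambda_i=w_2+(1-w)\sin^2\omega_i,\qquad\kappa_i=w_1+\lambda_i\in[w,1].$$

We fix the $\gamma_i$ by choosing $q_i=(p_i+\lambda_i\cos\omega_i)/\kappa_i$. The combination then equals $q_ip_i$, so (3) holds, and

$$p_i\le q_i\le1+p_i/w.$$

The choice of angles gives $p_0\ge1/16$ and $p_i>15$ for $i\ge1$. It also gives $p_i\sin\omega_i\le16$ for all $i$. The ratio $|\hat g_{i+1}^T\hat g_i|/\|\hat g_{i+1}\|^2=\cos\omega_i/q_i$ is zero for $i=0$ and less than $1/15$ otherwise. So (8) does not hold inside a cycle. Also $\gamma_0\le16\gamma_1<1$.

From $q_i\ge p_i$ we get $\gamma_{i+1}\sin\omega_{i+1}\ge\gamma_i\sin\omega_i\cos\omega_{i+1}$. Since $\prod_{l\ge2}\cos\omega_l\ge1/2$, this gives $\gamma_i\sin\omega_i\le2\delta$ for $i\ge1$. Using $\gamma_0\le16\gamma_1$, we conclude that

$$\gamma_i\omega_i=O(\delta),\qquad0\le i\le m.\tag{25}$$

Let $\ell_0=\gamma_1$ and $\ell_i=\gamma_{i+1}-\gamma_i$ for $1\le i<m$, and put $\hat x_{i+1}=\hat x_i+\ell_iu(\phi_i)$. Then $\gamma_{i+1}/2\le\ell_i\le\gamma_{i+1}$, and $\sum_{l<i}\ell_l=\gamma_i$ for $i\ge1$. The stepsizes satisfy

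$$\ell_i/\|\hat d_i\|\le q_i\sin\omega_i\le17/w.$$

By (25) and $\phi_{i-1}\le2\omega_i$, for $0\le i\le m$,

$$\hat x_i=\hat x_0+\gamma_ie+O(m\delta),\qquad\hat g_i=\gamma_ie_3+O(\delta).\tag{26}$$

*Step 2: joining the cycles.* For $j\ge2$, let $P_j=(0,1/j,0)$ if $j$ is even, and $P_j=(3,1/j,0)$ if $j$ is odd. In cycle $j$, take

$$e=\frac{P_{j+1}-P_j}{\|P_{j+1}-P_j\|}=\big((-1)^j,0,0\big)+O(j^{-2}),$$

and take the least $m$ with $2^{-2^m}\le j^{-6}$. Then $m\ge3$, $m=O(\log\log j)$ for large $j$, and $m\delta=O(j^{-5})$.

By (26), cycle $j$ raises the third coordinate by an amount $h_j=O(j^{-5})$. We start it at

$$\hat x_0=P_j-\Big(\sum_{j'\ge j}h_{j'}\Big)e_3=P_j+O(j^{-4}).$$

The horizontal projections of $\hat x_0,\dots,\hat x_m$ lie on the segment $[P_j,P_j+e]$. The first point of cycle $j+1$ is $\hat x_m+\ell_me$ for some $\ell_m\in[2,4]$. It is reached along $\hat d_m$, with stepsize $\ell_m\sin\omega_m<1$.

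The gradient at this point is $-\gamma_0'e_3$ with $0<\gamma_0'<1$, so it is orthogonal to $\hat d_m$. Its inner product with $\hat g_m$ has absolute value $\gamma_0'\cos\omega_m\ge0.2\gamma_0'^2$. Thus (8) holds, and the restart produces the first direction of cycle $j+1$.

Concatenating the cycles defines $x_k$, $g_k$ and $d_k$ for all $k\ge0$. Set

$$f_k=\frac12\sum_{l\ge k}|g_l^Ts_l|.$$

The terms belonging to one cycle sum to $\sum_{i=0}^m\gamma_i\ell_i\sin\omega_i=O(\delta)$. Hence $f_k=O(j^{-5})$ on cycle $j$. Condition (6) holds for all $\rho\le1/2$, and (7) holds because $g_{k+1}^Td_k=0$.

*Step 3: verification of (24).* There are three cases.

First take $\hat x_i$ and $\hat x_{i'}$ in the same cycle, with $i<i'$. The steps of a cycle have nonnegative mutual inner products, so

$$\|\hat x_{i'}-\hat x_i\|\ge\ell_{i'-1}\ge\gamma_{i'}/2.$$

All gradients of the cycle up to index $i'$ have norm at most $16\gamma_{i'}$. The two function values therefore differ by at most $8\gamma_{i'}^2$, and (24) follows.

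Next take points in cycles of opposite parity. Their first coordinates differ by at least $1$, and all data are bounded, so (24) holds.

Finally take points in cycles $j<j'$ of the same parity. The second coordinate on cycle $j$ lies in $[1/(j+1),1/j]$, so the two points are at distance at least $1/(6j^2)$. In coordinates $(\xi_1,\xi_2,\xi_3)$, let $Q=\xi_1\xi_3$ for even $j$ and $Q=(3-\xi_1)\xi_3$ for odd $j$. By (26), both points satisfy

$$\|g_k-\nabla Q(x_k)\|=O(j^{-2}),\qquad|f_k-Q(x_k)|=O(j^{-4}).$$

The quadratic $Q$ satisfies (24). The two errors are bounded by constant multiples of the distance and of its square, respectively. So (24) holds here too.

*Step 4: the function.* Let $f$ be a Whitney extension of the data, and choose $R$ with $\|x_k\|\le R-1$ for all $k$. Multiply $f$ by a smooth compactly supported function equal to $1$ on the ball of radius $R$, and add $\max\{0,\|x\|-R\}^2$. The result is coercive, has a Lipschitz gradient and interpolates the same data.

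Now multiply it by $17/w$. The parameters, the restarts and the iterates are unchanged, and all stepsizes become at most $1$.

Each cycle contains an iterate with $\|g_k\|\ge1$. Each cycle that meets the first $N$ indices has length $O(\log\log N)$. This proves the lower bound. Since the iterates are bounded, those with $\|g_k\|\ge1$ have an accumulation point, which is nonstationary. $\square$

**Example 3.2.** *For every $\sigma\in(1/2,1)$ and $\rho\in(0,\sigma)$, the parameter (4) can produce an ascent direction for suitable weights.*

At $\nu=0.2$, the inequality

$$(1+\nu)\tau(1+\tau)>1-\nu\tau$$

holds for all $\tau>1/2$. We may therefore fix $\tau\in(1/2,\sigma)$ and $\nu\in(0,0.2)$ satisfying it. For small $\gamma>0$, take $\theta_1=1$, $\theta_2=0$, unit stepsizes, and

$$g_0=(-\gamma/\tau,0),\quad g_1=(0,1),\quad g_2=(\gamma,-\nu\gamma^2),\quad g_3=\gamma\big(-\tau,\sqrt{\tau/\nu-\tau^2}\big).$$

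The first step is exact, and $d_1=(\tau/\gamma,-1)$. As $\gamma\to0$,

$$d_2/\gamma\to(-c^*,0),\qquad c^*=\frac{1-\nu\tau}{1+\tau}.$$

For $k=1,2$, we have $g_{k+1}^Td_k/|g_k^Td_k|\to\tau$ and $g_{k+1}^Tg_k/\|g_{k+1}\|^2\to-\nu$. So, for small $\gamma$, (7) holds and no restart occurs. However,

$$\frac{g_3^Td_3}{\|g_3\|^2}\to-1+\frac{(1+\nu)\tau}{c^*}>0.$$

The points $x_0,\dots,x_3$ are distinct. Hence some smooth function, equal to $\|x\|^2$ outside a compact set, has these gradients and values $f_{k+1}=f_k+\rho g_k^Td_k$ at them. This function satisfies (6) as well.

### 3.1. Commentaries

By Theorems 2.4 and 3.1, RMIL is the only fixed convex combination of the seven parameters for which (i), (ii) and (10) guarantee $g_k\to0$ in this algorithm. The steps in Theorem 3.1 are stationary points along the search lines. We do not claim that they are the first local minimizers, nor that $f$ is twice differentiable.

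The sign in (5) decides whether the whole gradient sequence must converge. The published weight gives $g_k\to0$. The secant weight gives density-one convergence, but it can leave nonstationary accumulation points. Capping its parameter at $\Lambda\beta_k^{RMIL}$, for any fixed $\Lambda\ge1$, restores all of Theorem 2.4.

Consider also the image restoration functional [13, (47)], and suppose that at least one pixel is not marked as noisy. Each connected set of noisy pixels is then linked through noisy pixels to an unmarked neighbour. The functional is therefore coercive with positive definite Hessian, and so it is strongly convex on its level set. Corollary 2.5 applies with $\eta=1/2$. Thus the published algorithm converges R-linearly to the unique minimizer.

## 4. CONCLUSION

For the algorithm of [13], we have replaced $\liminf\|g_k\|=0$ by $\lim\|g_k\|=0$. Either the Lipschitz assumption or the boundedness of the level set can be dropped, the latter provided that $f$ is bounded below. With a Lipschitz gradient and $f$ bounded below, the iteration bound has optimal order. Sufficient descent holds for all weights when $\sigma<1/2$, and this threshold cannot be raised.

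For general combinations with Powell's restart, bounded stepsizes and sufficient descent, assumptions (i) and (ii) give convergence along a set of density one. The mean rate $1/\log\log N$ is sharp. We do not know whether smoother objective functions would force the whole gradient sequence to converge for these combinations.
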